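# The Price of Opacity in Algorithmic Insurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Risk-based premiums for artificial intelligence (AI) depend on a system's losses in every operating scenario. The provider may know these losses, but the insurer does not. We ask how much more coverage must cost when the insurer can only hold a deposit $B$ and sample bounded losses of the deployed system, scenario by scenario, at cost $c$ per case. The contract must break even in expectation against every system and every provider strategy. ***Methodology/results:*** For every continuous, monotone and submodular premium, including conditional value-at-risk (CVaR) premiums with coverage limits, we give one contract whose markup is at most ten times an explicit quantity $\Delta$. This quantity is the premium increase caused by the uncertainty of a sample of random size with mean $B/c$. For a risk-averse provider, every contract has a markup of at least a constant multiple of $\Delta$, system by system. The lower bound assumes that mean losses are at most half their bounds and that the deposit covers $\Delta$ and the effect of any one scenario. For CVaR-based premiums without an aggregate limit, we also find the exact asymptotic markup when the premium must be certain, with ties between scenarios allowed under pure CVaR. With a deposit proportional to the volume $N$, the markup is $O(\sqrt N)$. In the worst case it is $\Omega(N^{2/3})$ without a report from the provider and $\Omega(N)$ with pooled validation data. ***Managerial implications:*** An insurer that can audit the deployed system can induce nearly efficient deployment without observing the model or its threshold.

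## 1. Introduction

A mammography system that misses 14 cancers in 6,000 examinations on average may do so evenly. It may instead be flawless in nineteen operating conditions out of twenty and miss 280 cancers in the last. The two systems can have the same validation accuracy and the same decision threshold. Under the premium principle and parameters of Bertsimas and Orfanoudaki (2021), with no aggregate limit, the second costs about twice as much to insure.

Bertsimas and Orfanoudaki connect a classifier's operating point to the tail risk of its liability. They argue that insurance can govern deployment by making the CVaR-optimal threshold a condition of coverage. Their insurer knows the classifier's error rates and can enforce its threshold, and they leave imperfect enforcement, information asymmetry and adverse selection open. These are central obstacles, because the provider builds the system, chooses how to run it, and gains from understating its risk.

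We remove both assumptions. Our insurer knows only a bound on the loss per decision, and it can pay to have decisions of the deployed system checked. We call the least markup over the full-information premium at which it can safely offer coverage the *price of opacity*. We characterize this price and construct a contract that attains it up to a constant factor, under the conditions listed below. Nothing in the analysis is specific to binary classification.

### 1.1. Organization and Summary of Contributions

- **A safe contract.** The provider proposes a premium together with bounds on its losses, and these bounds are audited at random by sequential tests. The insurer breaks even whatever the provider does. A truthful provider passes with probability one and pays a premium fixed in advance (Proposition 1).

- **The price of opacity, system by system.** For continuous, monotone and submodular premiums, the markup is at most $10\Delta$. If mean losses are at most half their bounds and the deposit is not too small, no interactive and adaptive contract improves on this by more than a constant factor. The constant depends only on the provider's risk aversion (Theorem 1).

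- **The exact constant.** Consider CVaR-based premiums with no aggregate limit, a fixed system with positive loss variances, and a provider that requires a certain premium. In a large-deposit limit and without ties, the optimal total price equals, to first order, the distributionally robust premium with Kullback–Leibler radius $c/B$. For pure CVaR we also resolve ties, which can multiply the markup by $1/\sqrt{1-\beta}$ (Theorem 2).

- **Consequences for underwriting and governance.** Pooled benchmarks, and audits without a report from the provider, have worst-case markups of a higher order in $N$ (Proposition 2). Under our contract, a provider that cannot self-insure more cheaply makes its hidden choices efficiently, up to the markup (Corollary 2).

Section 2 gives the setting and Section 3 the main results. Sections 4 and 5 treat the benchmarks and governance, Section 6 gives a numerical illustration, and Section 7 concludes. All proofs are in the Electronic Companion.

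## 2. Problem Setting

### 2.1. Literature Review

We take the scenario model and the premium principle from Bertsimas and Orfanoudaki (2021). Later work on AI insurance studies underwriting from evaluations and usage traces (Trout et al. 2026, Xu et al. 2026). Liu (2026) asks how much evidence about correlated failures premium savings can finance. Our question concerns an applicant that already knows its risk and may misstate it.

That a large penalty can substitute for frequent inspection goes back to Becker (1968) and to costly state verification (Townsend 1979, Border and Sobel 1987). Georgiadis and Szentes (2020) optimize sequential monitoring of a one-dimensional effort. Our solvency requirement is the insurance counterpart of incentive alignment in Bates et al. (2022). Sequential statistical contracts are developed further by Chugg et al. (2026) and Velasevic et al. (2026). Christ et al. (2025) study bandit verification with an untrusted prover and no payments.

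The closest results concern self-reported quality. Meir et al. (2026) find the optimal trade-off between bias and auditing for a scalar report under exact verification. Under noisy verification they give mechanisms without an optimality guarantee. Hu et al. (2026) test reported data quality and show that the resulting loss vanishes in large samples. In our problem verification is noisy, the audit length is endogenous, the private information is a vector of distributions, and the price is nonlinear in it. We know of no earlier matching bounds for this setting.

Several tools are borrowed. Our audit is a test of power one (Robbins 1970), analyzed through classical random-walk duality and the bound of Kingman (1962). Our use of marginal values follows correlation-gap arguments for submodular functions (Agrawal et al. 2012). Lemma EC.3 is related to adaptive lower bounds for mixtures of two coins (Jamieson et al. 2016), but it must treat all scales of deviation together without losing a logarithm.

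### 2.2. Market Structure

There are $J$ scenarios. A *system* is a vector $P=(P_1,\dots,P_J)$, where $P_j$ is the law of the insured loss from one decision in scenario $j$. The insurer knows only that $P_j$ is supported on $[0,s_j]$, with $s_j>0$. Write $z_j$ and $v_j$ for its mean and variance.

An informed insurer would require the premium $\Pi(z)\ge0$. We assume throughout that $\Pi$ is continuous, nondecreasing and *submodular*:
$$\Pi(x\vee y)+\Pi(x\wedge y)\le \Pi(x)+\Pi(y),$$
where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The leading example has $N$ decisions per period, equally likely scenarios, and
$$\Pi(z)=W\big(\min\{Nz,L_{\rm agg}\}\big),\qquad W(x)=\frac aJ\sum_j x_j+r\,\mathrm{CVaR}_\beta(x). \tag{1}$$
Here $a\ge0$, $r>0$, $\beta\in[1/2,1)$, and $L_{\rm agg}\le\infty$ is the aggregate limit. Lemma EC.1 verifies submodularity. With $a=1+\mu-r$, this is the cost-of-capital premium of Bertsimas and Orfanoudaki, with loading $\mu$. A per-occurrence limit is absorbed in $P_j$. As in their model, a scenario's loss is evaluated at its mean.

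### 2.3. Contract Scope and Assumptions

A *label* from scenario $j$ is an independent draw from $P_j$. It costs $c>0$, which the provider pays. The provider also posts a refundable deposit $B\ge c$. We write
$$\theta=c/B.$$

A *contract* is any committed, possibly randomized procedure that exchanges messages with the provider, draws labels adaptively, and quotes a premium $t\in[0,\infty]$. Only finitely many messages pass between successive labels. The provider may withdraw at any time, even after seeing the quote, and then forfeits $B$. A refusal ($t=\infty$) or an audit that never ends counts as a withdrawal. Let $T$ be the number of labels drawn, and $T_j$ the number from scenario $j$.

**Definition 1 (Solvency).** A contract is *solvent* if, for every system and every provider strategy,
$$\mathbb E\big[(t-\Pi(z))\mathbf 1\{\text{covered}\}+B\,\mathbf 1\{\text{not covered}\}\big]\ge0 .$$

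**Definition 2 (Price of Opacity).** The *markup* of a strategy that obtains coverage for $P$ with probability one is
$$M=\mathbb E t-\Pi(z)+\lambda\big(\mathrm{CVaR}_\beta(t)-\mathbb Et\big)+c\,\mathbb ET . \tag{2}$$
The *price of opacity* $M^*(P)$ is the infimum of $M$ over solvent contracts and such strategies.

The parameter $\lambda\in(0,\infty]$ is the provider's capital charge on an uncertain premium. The value $\lambda=\infty$ means that its premium must be almost surely constant. Put $\bar\lambda=\min\{\lambda,1\}$. The infimum allows a contract tailored to $P$, whereas the contract we construct does not depend on $P$.

## 3. Contract Design for Opaque ML Systems

Section 3.1 constructs the contract. Section 3.2 compares it with all other contracts, and Section 3.3 identifies the exact constant.

### 3.1. The Certificate Contract

The building block tests the claim that the mean loss in scenario $j$ is below a level $b\in[0,s_j)$. The *test* $(j,b)$ draws $U$ uniformly from $[0,s_j-b]$ and then draws labels $X_1,X_2,\dots$ from scenario $j$. It passes at
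$$T_b=\min\Big\{n\ge1:\ \sum_{i\le n}(X_i-b)\le U\Big\}.$$

**Lemma 1 (Exact Detection).** *For every law $P_j$ on $[0,s_j]$,*
$$\mathbb P(T_b=\infty)=\frac{(z_j-b)^+}{s_j-b}.$$
*If $b\ge z_j$, then, with the convention $0/0=0$,*
$$(s_j-b)\,\mathbb ET_b\le s_j+\frac{v_j}{2(b-z_j)}.$$

A true claim therefore always passes. A false claim fails with probability exactly proportional to the understatement, whatever the shape of the loss distribution.

A *certificate* consists of a premium $t_0$ and finite measures $\nu_j$ on $[0,s_j)$ such that
$$\Pi(z')\le t_0+\sum_j\int (z'_j-b)^+\,\nu_j(db)\qquad\text{for all } z'\in\textstyle\prod_j[0,s_j]. \tag{3}$$
The insurer can check (3) without knowing anything about the system. The *certificate contract* has three steps.

1. The provider posts the deposit and submits any certificate.
2. For each $j$, the insurer independently draws levels $b$ from a Poisson process with intensity $(s_j-b)\nu_j(db)/B$.
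3. The insurer runs the selected tests on fresh labels. Once all have passed, it quotes $t_0$.

**Proposition 1 (Solvency and Cost).** *The certificate contract is solvent. If each $\nu_j$ is carried by $[z_j,s_j)$, the provider obtains coverage with probability one, and its markup is at most*
$$t_0-\Pi(z)+\theta\sum_j\int\Big(s_j+\frac{v_j}{2(b-z_j)}\Big)\nu_j(db). \tag{4}$$

Equation (4) displays the provider's trade-off. A level close to the true mean lowers the premium but lengthens the audit. A simple choice of levels gives an explicit bound.

**Corollary 1 (Square-Root Bound).** *Under the premium (1), let $\bar v=\max_jv_j$ and $\bar s=\max_js_j$. Every system has a certificate with markup at most*
$$N\Big(a+\frac r{\sqrt{1-\beta}}\Big)\sqrt{2\theta\bar v}+N\Big(a+\frac r{1-\beta}\Big)\theta\bar s . \tag{5}$$

The bound does not depend on $J$. It is $O(\sqrt N)$ when $c$ is fixed and $B$ is proportional to $N$.

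### 3.2. Characterizing the Price of Opacity

Fix a system. For $h\in\mathbb R_+^J$, let
$$G(h)=\Pi\big((z+h)\wedge s\big)-\Pi(z)$$
be the premium increase when the mean losses rise by $h$. Let $\eta_1,\dots,\eta_J$ be exponential with mean $B/c$. Let $Y_j\in[0,s_j]$ be random with $\mathbb EY_j\le\theta s_j$, and let all $2J$ variables be independent. Define
$$R_j=\sqrt{v_j/\eta_j},\qquad H=R\vee Y,\qquad \Delta=\max\ \mathbb E\,G(H), \tag{6}$$
where the maximum is over the laws of the $Y_j$.

The variable $R_j$ is the standard error of a sample of size $\eta_j$. The variable $Y_j$ accounts for failures rare enough to escape a sample of size $B/c$. Finally, let $e_j$ be the $j$th unit vector, and let $\iota=\max_jG(s_je_j)$ be the largest effect that one scenario can have on the premium.

**Theorem 1 (Price of Opacity).** *Let $\Pi$ be continuous, nondecreasing and submodular.*

1. *Every system has a certificate, determined by its means and variances, with markup at most $10\Delta$.*
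2. *If $z_j\le s_j/2$ for all $j$ and $B\ge\max\{\Delta,\iota\}$, then*
$$\frac{\bar\lambda}{2000}\,\Delta\ \le\ M^*(P)\ \le\ 10\,\Delta .$$

The constants do not depend on the system, the premium, the number of scenarios or the confidence level. One contract is thus within a constant factor of the best contract for each such system separately.

The deposit acts like a free sample of about $B/c$ labels from *every* scenario. The expected number of labels actually drawn, over all scenarios together, is at most $10\Delta/c$.

The condition on $\iota$ is mild under coverage limits. In the case study of Bertsimas and Orfanoudaki, $J=1{,}000$, $a=1.09$, $r=0.06$, $\beta=0.95$, and the aggregate limit is \$3 million. Hence $\iota\le L_{\rm agg}(a+r/(1-\beta))/J$, which is \$6,870.

### 3.3. The Exact Constant

Write $W(x)=\max_{q\in\mathcal Q}q\cdot x$, where $\mathcal Q$ is the polytope of nonnegative weights given by the dual representation of CVaR. Let $\mathcal Q^*$ be the set of maximizers at $z$. For pure CVaR, these are the worst-case weights of the threshold characterization of Bertsimas and Orfanoudaki.

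**Theorem 2 (Sharp Asymptotics).** *Take the premium (1) with $L_{\rm agg}=\infty$, and let $\lambda=\infty$. Fix $W$ and a system with all $v_j>0$. Let $N$, $c$ and $B$ vary so that $\theta\to0$ and $N\sqrt\theta/B\to0$.*

1. *If the $z_j$ are distinct, so that $\mathcal Q^*=\{q\}$, then*
$$M^*(P)=(1+o(1))\,N\sum_jq_j\sqrt{2\theta v_j}.$$
2. *If $W=\mathrm{CVaR}_\beta$ and $m=(1-\beta)J$ is an integer, then, with or without ties,*
$$M^*(P)=(1+o(1))\,N\max_{q\in\mathcal Q^*}\sum_j\sqrt{2\theta v_j\,q_j/m}.$$

*The certificate contract attains both expressions.*

For fixed $c$, the regime is $B/N^{2/3}\to\infty$ with $N\to\infty$.

The largest mean within Kullback–Leibler divergence $\theta$ of $P_j$ is $z_j+\sqrt{2\theta v_j}+o(\sqrt\theta)$ (Lam 2016). Part 1 therefore derives a distributionally robust price from incentives, with radius equal to the label cost divided by the deposit.

Part 2 shows where that rule fails. If all scenarios have the same mean and variance $v$, the markup is asymptotically $N\sqrt{2\theta v/(1-\beta)}$. The extra factor arises because a weakness in any $m$ scenarios would become the tail.

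## 4. The Cost of Underwriting by Measurement Alone

We now consider two restrictions that resemble standard validation. In a *pooled* contract, each label comes from a uniformly random scenario whose identity is hidden. In a *silent* contract, the insurer chooses scenarios freely, but the provider sends no messages.

**Proposition 2 (Benchmark Penalties).** *Take the premium (1) with $L_{\rm agg}=\infty$, all $s_j=1$, and $(1-\beta)J$ an integer. The following bounds hold for every deposit.*

1. *If every $P_j$ is Bernoulli with mean $p\le1-\beta$, every solvent pooled contract has markup at least $Nrp\beta/(1-\beta)$.*
2. *For every solvent silent contract, the supremum of the markup over Bernoulli systems with means in $[1/4,1/2]$ is at least*
$$\min\Big\{\frac{\bar\lambda rN}{64},\ \frac1{15}\Big(\frac{\bar\lambda^2r^2cN^2}{1-\beta}\Big)^{1/3}\Big\}.$$

The uniform square-root bound of Corollary 1 thus needs both scenario-level audits and a report from the provider.

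## 5. The Value of a Threshold Mandate

Suppose the provider privately chooses its system from an arbitrary set, at a private cost $C(P)$. The choice may include the threshold, the training effort and the level of human oversight. Without coverage, the provider bears the insurable liability at a cost of at least $\Pi(z)$. It minimizes its expected total cost plus the risk charge in (2), or any nonnegative risk charge if it may go uncovered.

**Corollary 2 (Governance without Observation).** *Under the certificate contract, let $P^\circ$ be any feasible system, and let $M^\circ$ be the markup of a certificate that it passes with probability one. If the provider weakly prefers a system $\hat P$, with any strategy, to this option, then*
$$C(\hat P)+\Pi(\hat z)\le C(P^\circ)+\Pi(z^\circ)+M^\circ .$$

Take $P^\circ$ to be the system that an informed insurer would mandate. Observing the model and enforcing that mandate can then lower $C+\Pi$ by at most $10\Delta$, evaluated at $P^\circ$.

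In the threshold problem of Bertsimas and Orfanoudaki, $C=0$ and $\Pi=N\,\mathrm{CVaR}_\beta$. If the calibration map has slope bounded away from zero, the objective is strongly convex in the threshold, with modulus proportional to $N$. With $c$ fixed and $B$ proportional to $N$, the provider's own threshold is then within $O(N^{-1/4})$ of the CVaR-optimal one.

## 6. Case Study

We use a simplified version of the diagnostic setting of Bertsimas and Orfanoudaki. There are $N=6{,}000$ examinations and 14 missed cancers per year, and 2% of misses lead to a paid claim. We set each claim at the \$1 million per-occurrence limit, so that $s_j$ is \$20,000. We ignore false-positive claims, remove the aggregate limit, use the same miss rate in all scenarios, and assume that a label costs \$35.

With $a=1.09$, $r=0.06$ and $\beta=0.95$, the full-information premium is \$322,000. Proposition 2, rescaled, and Equation (5) give the following bounds.

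| Contract | Deposit | Markup | Approximate share of premium |
|---|---|---|---|
| Any pooled contract | any | at least \$319,200 | 99% |
| Certificate contract | \$350,000 | at most \$139,000 | 43% |
| Certificate contract | \$3,500,000 | at most \$38,000 | 12% |

## 7. Discussion

### 7.1. Managerial Implications

*Insurers* can ask for loss bounds by scenario and audit them at random. Their solvency then does not depend on the provider being honest, rational or well informed. *Providers* need not reveal their models, and upper bounds on their means and variances are enough to use a certificate. *Regulators* should note that a threshold audit and a pooled benchmark can both leave correlated failures undetected.

### 7.2. Limitations and Future Research Directions

The audited system must be the deployed one, and the insurer must be able to sample each scenario. We do not treat drift after the audit, systems that recognize audits, or the cost of financing the deposit.

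The lower bounds hold coverage fixed and exclude experience rating on realized claims. They rely on solvency against all systems and strategies, so an insurer with a trusted prior may do better. We have not optimized the constants in Theorem 1. Smaller deposits and the exact constant for finite $\lambda$ remain open.

### 7.3. Conclusions

Under the conditions of Theorem 1, insuring an opaque system costs as much extra, up to constants, as insuring a transparent one whose losses are inflated by the uncertainty of about $B/c$ labels per scenario. One contract achieves this for all such systems and also aligns the provider's hidden decisions.

---

# Electronic Companion

Section EC.1 proves three supporting lemmas, and Section EC.2 proves the results of the main text.

When constructing certificates, we write $d=(z'-z)^+$. A term $k(d_j-\delta)^+$ with $k,\delta\ge0$ stands for mass $k$ of $\nu_j$ at $b=z_j+\delta$. It contributes $\theta k(s_j+v_j/(2\delta))$ to (4). If $b\ge s_j$, the term vanishes identically and is dropped.

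## EC.1. Supplementary Structural Results

### EC.1.1. Premium Properties

**Lemma EC.1 (Diminishing Returns).** *The premium (1) is submodular. For any premium satisfying the assumptions of Section 2.2, $G$ is bounded, continuous, nondecreasing and submodular, with $G(0)=0$. Moreover:*

1. *For $x\ge0$, the increment $G(h\vee xe_j)-G(h)$ is nonincreasing in $h$.*
2. *Let $D_j(h)$ be the decrease in $G(h)$ when $h_j$ is set to zero. Then $0\le D_j(h)\le\iota$ and $\sum_jD_j(h)\le G(h)$.*

*Proof.* For $x\ge0$, we have $W(x)=\int_0^\infty g(|\{j:x_j>y\}|/J)\,dy$, where $g(p)=ap+r\min\{1,p/(1-\beta)\}$ is concave. A concave function of cardinality is a submodular set function. The operations $\vee$ and $\wedge$ take unions and intersections of level sets, so $W$ is submodular. Applying a nondecreasing map to each coordinate preserves $\vee$ and $\wedge$, which gives the claims for (1) and for $G$.

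For part 1, let $h\le h'$. The vectors $h\vee xe_j$ and $h'$ have maximum $h'\vee xe_j$ and minimum at least $h$. Hence $G(h'\vee xe_j)+G(h)\le G(h\vee xe_j)+G(h')$.

For part 2, part 1 gives $D_j(h)\le G(h_je_j)\le\iota$. Now build $h$ from zero one coordinate at a time. By part 1, the $j$th increment is at least $D_j(h)$. ∎

**Lemma EC.2 (Marginal Values).** *The maximum in (6) is attained. For a maximizer $H$, put*
$$\phi_j(x)=\mathbb E[G(H\vee xe_j)-G(H)],\qquad \kappa_j=\max_{\theta s_j\le x\le s_j}\phi_j(x)/x .$$
*Each $\phi_j$ is continuous and nondecreasing, with $\phi_j(0)=0$, and:*

1. *$G(d)\le\Delta+\sum_j\phi_j(d_j)$ for all $d\ge0$.*
2. *$\theta\sum_j\int_{(0,\infty)}v_jx^{-2}\,d\phi_j(x)\le\Delta$.*
3. *$\theta\sum_j\kappa_js_j\le\Delta$.*
4. *If $B\ge\max\{\Delta,\iota\}$, then $\mathbb E\min\{G(H),B\}\ge\Delta/2$.*

*Proof.* The admissible laws of each $Y_j$ form a weakly compact set. Since $G$ is bounded and continuous, $\mathbb EG(H)$ is weakly continuous in these laws, so the maximum is attained. The stated properties of $\phi_j$ follow from those of $G$.

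*Part 1.* We have $G(d)\le\mathbb EG(H\vee d)$. Add the coordinates of $d$ to $H$ one at a time and apply Lemma EC.1(1).

*Part 2.* Write $\eta_j=\min_{i\le k}\eta_{ji}$, with independent exponentials of rate $\theta/k$. Then $R_j=\max_iR_{ji}$, where $R_{ji}=\sqrt{v_j/\eta_{ji}}$. Build $R$ from zero by taking maxima with the $kJ$ vectors $R_{ji}e_j$ in turn.

Before step $(j,i)$, the current vector is at most $H$ and is independent of $R_{ji}$. By Lemma EC.1(1), the expected increment of $G$ at this step is at least $\mathbb E\phi_j(R_{ji})$. Therefore
$$\Delta\ge\mathbb EG(R)\ge\sum_j\int k\big(1-e^{-\theta v_j/(kx^2)}\big)\,d\phi_j(x).$$
Let $k\to\infty$ and apply Fatou's lemma.

*Part 3.* Let $x$ attain $\kappa_j$. Let $Y'$ be independent of everything else, equal to $x$ with probability $\theta s_j/x$ and to zero otherwise. Let $H^{(j)}$ be $H$ with $Y_j$ replaced by zero. Then
$$\theta s_j\kappa_j=\mathbb E\phi_j(Y')\le\mathbb E\big[G(H^{(j)}\vee Y'e_j)-G(H^{(j)})\big]\le\mathbb E\big[G(H)-G(H^{(j)})\big]\le\mathbb ED_j(H).$$
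The first inequality is Lemma EC.1(1). The second holds because $Y'$ is an admissible replacement for $Y_j$ and $H$ is a maximizer. Sum over $j$ and use Lemma EC.1(2).

*Part 4.* The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) states that $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ when $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th. Thus
$$\operatorname{Var}G(H)\le\sum_j\mathbb ED_j(H)^2\le\iota\Delta,$$
and so $\mathbb EG(H)^2\le2B\Delta$. The claim follows from $\min\{x,B\}\ge x-x^2/(4B)$. ∎

### EC.1.2. Deviations That Adaptive Audits Cannot Detect

The next lemma is the main step of the lower bound. Averaging the divergence of each alternative system would lose a factor $\log(1/\theta)$, because $R_j$ contributes equally at every scale. We avoid this loss by bounding the likelihood ratio of the mixture directly.

**Lemma EC.3 (Undetectable Deviations).** *Suppose $z_j\le s_j/2$ for all $j$, and let $H$ be as in (6). Let $\tilde H$ retain each coordinate of $H$ independently with probability $1/2$ and set the others to zero. There is a random system $P'$ with mean vector $(z+\tilde H)\wedge s$ that has the following property. For every adaptive procedure that draws a bounded number $T$ of labels and outputs $f\in[0,B]$,*
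$$\mathbb E_{P'}f\le2\,\mathbb E_Pf+230\,c\,\mathbb E_PT .$$
*The left side also averages over $P'$.*

*Proof.* **Step 1: construction.** Fix $j$ and drop the index. If the coordinate is not retained, set $P'=P$. Otherwise there are two cases.

- *Tilt.* If $v>0$ and $H=R\le v/(2s)$, put $u=H/v$ and $\varepsilon=0$. Let $P'$ have density $\ell(x)=1+u(x-z)$ with respect to $P$. Here $|u(x-z)|\le1/2$, and the mean is $z+H$.
- *Contamination.* In all other cases, put $u=0$ and $\varepsilon=\min\{1,H/(s-z)\}$. Let $P'=(1-\varepsilon)P+\varepsilon\delta_s$, where $\delta_s$ is the point mass at $s$, and put $\ell\equiv1-\varepsilon$. The mean is $\min\{z+H,s\}$.

In both cases $P'\ge\ell P$ as measures.

Write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for probability and expectation over $(\eta,Y)$ alone. The density of $\eta$ is at most $\theta$. For $v>0$, this gives
$$\hat{\mathbb P}(u>y)\le\frac{\theta}{vy^2},\qquad \hat{\mathbb E}u\le2\sqrt{\theta/v}, \tag{EC.1}$$
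and
$$\hat{\mathbb E}\big[R\,\mathbf 1\{R>v/(2s)\}\big]\le\theta\int_0^{4s^2/v}\sqrt{v/x}\,dx=4\theta s.$$
Under contamination, $H\le Y+R\,\mathbf 1\{R>v/(2s)\}$ and $\varepsilon\le2H/s$. Hence $\hat{\mathbb E}\varepsilon\le10\theta$. This also holds when $v=0$, since then $R=0$.

**Step 2: change of measure.** Let $X_{j1},X_{j2},\dots$ be the labels of scenario $j$, and set
$$x_j=\hat{\mathbb E}\prod_{i\le T_j}\ell_j(X_{ji}),\qquad L_j=\frac{1+x_j}2,\qquad L=\prod_jL_j .$$
The components of $P'$ are independent and $P'_j\ge\ell_jP_j$. Hence $\mathbb E_{P'}g\ge\mathbb E_P[gL]$ for every nonnegative function $g$ of the transcript. In particular, $\mathbb E_PL\le1$.

**Step 3: one scenario.** We claim that
$$\mathbb E_P[-\log L_j]\le115\,\theta\,\mathbb E_PT_j. \tag{EC.2}$$
Condition on the procedure's random seed and on the label sequences of all other scenarios. Then $T_j$ is a bounded stopping time for the labels of scenario $j$. We drop the index again and first assume $v>0$.

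Put $\xi_i=X_i-z$ and $S_n=\sum_{i\le n}\xi_i$, and define
$$\rho_n^2=\max_{i\le n}S_i^2+\sum_{i\le n}\xi_i^2,\qquad \Lambda^u_n=\prod_{i\le n}(1+u\xi_i),\qquad \sigma_u=\min\{n:u\rho_n>1\},$$
with $\rho_0=0$. Doob's $L^2$ inequality and Wald's identities give
$$\mathbb E_P\rho_T^2\le5v\,\mathbb E_PT.$$

For $|y|\le1/2$, we have $y-y^2\le\log(1+y)\le y$. Thus $-2u\rho_n\le\log\Lambda_n^u\le u\rho_n$ for $n<\sigma_u$. This gives $\Lambda^u_n\le e$ and $|\Lambda_n^u-1|\le2u\rho_n$ before time $\sigma_u$. At $n=\sigma_u$, we have $0<\Lambda^u_n\le3e/2<5$ and $u\rho_n>1$. In either case,
$$0<\Lambda^u_{T\wedge\sigma_u}<5,\qquad|\Lambda^u_{T\wedge\sigma_u}-1|\le4u\rho_T .$$

Let $A=\hat{\mathbb E}\Lambda^u_{T\wedge\sigma_u}-1\ge-1$. Each $\Lambda^u$ is a mean-one martingale under $P$, so optional stopping gives $\mathbb E_PA=0$. By (EC.1),
$$A^2\le64\,\theta\rho_T^2/v,\qquad \hat{\mathbb P}(\sigma_u\le T)=\hat{\mathbb P}(u\rho_T>1)\le\theta\rho_T^2/v .$$
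In both cases of Step 1, $\prod_{i\le T}\ell(X_i)\ge\Lambda_T^u-\varepsilon T$. Consequently,
$$x\ge1+A-5\theta\rho_T^2/v-10\theta T .$$

The function $y\mapsto-\log((1+y)/2)$ is decreasing and 1-Lipschitz on $[0,\infty)$. Its value at $1+A$ is $-\log(1+A/2)$, which is at most $-A/2+A^2/4$ because $A\ge-1$. Hence
$$-\log\frac{1+x}2\le-\frac A2+21\,\theta\rho_T^2/v+10\,\theta T .$$
Taking expectations proves (EC.2). If $v=0$, then $x\ge1-10\theta T$, and (EC.2) follows directly from the Lipschitz bound.

**Step 4: conclusion.** For $L>0$ and $y\in[0,1]$,
$$1-L(1-y)\le2y-2\log L+(L-1).$$
Both sides are affine in $y$. At $y=0$ the inequality is $\log L\le L-1$, and at $y=1$ it is $2\log L\le L$.

Apply Step 2 with $g=1-f/B$, and then this inequality with $y=f/B$. Using $\mathbb E_PL\le1$ and summing (EC.2) over $j$, we obtain
$$\mathbb E_{P'}[f/B]\le2\,\mathbb E_P[f/B]+230\,\theta\,\mathbb E_PT .$$
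Multiplying by $B$ completes the proof. ∎

## EC.2. Proofs

### EC.2.1. Proof of Lemma 1

Drop the index $j$. Let $S_n=\sum_{i\le n}(X_i-b)$ and $\bar S_n=\max_{0\le i\le n}S_i$. Since $S_1\le s-b$, for $n\ge1$ we have
$$(s-b)\,\mathbb P(T_b>n)=\mathbb E\Big(\min_{1\le i\le n}S_i\Big)^+=\mathbb E\Big(\min_{0\le i<n}(S_n-S_i)\Big)^+=\mathbb E[\bar S_n-\bar S_{n-1}].$$
The middle equality reverses the order of the first $n$ labels.

Averaging over $n$ gives $(s-b)\mathbb P(T_b=\infty)=\lim_n\mathbb E\bar S_n/n$. By the strong law and bounded convergence, this limit is $(z-b)^+$.

Summing over $n$ gives $(s-b)\mathbb ET_b=s-b+\mathbb E\bar S_\infty$. Kingman's (1962) bound states that a random walk whose increments have mean $-\delta<0$ and variance $v$ satisfies $\mathbb E\bar S_\infty\le v/(2\delta)$. This proves the claim for $b>z$. For $b=z$, the bound is infinite unless $v=0$, in which case $\bar S_\infty=0$. ∎

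### EC.2.2. Proof of Proposition 1

Fix any system and any certificate, and let $\Phi=\sum_j\int(z_j-b)^+\nu_j(db)$. Finitely many tests are selected. By Lemma 1 and Poisson thinning, the number that would never pass is Poisson with mean $\Phi/B$. Every strategy therefore obtains coverage with probability $p\le e^{-\Phi/B}$.

By (3), $t_0-\Pi(z)\ge-\Phi$. The insurer's expected profit is at least
$$-p\Phi+(1-p)B\ge B-(B+\Phi)e^{-\Phi/B}\ge0 .$$

If each $\nu_j$ is carried by $[z_j,s_j)$, then $\Phi=0$, so all tests pass and the premium is the constant $t_0$. The expected label bill is $\theta\sum_j\int(s_j-b)\,\mathbb ET_b\,\nu_j(db)$. Lemma 1 now gives (4). ∎

### EC.2.3. Proof of Corollary 1

Since $W$ is monotone and sublinear, $\Pi(z')-\Pi(z)\le NW(d)$. For $\delta_1,\delta_2\ge0$, the minimization formula for CVaR (Rockafellar and Uryasev 2002) gives
$$W(d)\le a\Big[\delta_1+\frac1J\sum_j(d_j-\delta_1)^+\Big]+r\Big[\delta_2+\frac1{(1-\beta)J}\sum_j(d_j-\delta_2)^+\Big].$$
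This defines a certificate. Taking $\delta_1=\sqrt{\theta\bar v/2}$ and $\delta_2=\delta_1/\sqrt{1-\beta}$ in (4) yields (5). ∎

### EC.2.4. Proof of Theorem 1

**Upper bound.** Take $H$, $\phi_j$ and $\kappa_j$ from Lemma EC.2, and put $w_j=v_j/s_j$. For $0\le d_j\le s_j$, we claim that
$$\phi_j(d_j)\le\int_{(0,w_j]}\frac2x\Big(d_j-\frac x2\Big)^+d\phi_j(x)+\theta\kappa_js_j+2\kappa_j\Big(d_j-\frac{w_j}2\Big)^+ . \tag{EC.3}$$
If $d_j\le w_j$, the integrand is at least one on $(0,d_j]$, so the integral is at least $\phi_j(d_j)$. If $d_j>w_j$, then $\phi_j(d_j)\le\kappa_j\max\{d_j,\theta s_j\}$ and $d_j\le2(d_j-w_j/2)$, so the last two terms suffice.

By Lemma EC.2(1) and (EC.3), we obtain a certificate with
$$t_0=\Pi(z)+\Delta+\theta\sum_j\kappa_js_j\le\Pi(z)+2\Delta.$$
For $x\le w_j$, we have $s_j\le v_j/x$. The last term of (4) is therefore at most
$$4\theta\sum_j\int v_jx^{-2}\,d\phi_j(x)+4\theta\sum_j\kappa_js_j\le8\Delta ,$$
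by Lemma EC.2(2) and (3). This bound also shows that the measures $\nu_j$ are finite. The markup is at most $10\Delta$.

**Lower bound.** Fix a solvent contract and a strategy that obtains coverage for $P$ with finite markup $M$. Let $\tilde t$ be a median of the premium. Solvency gives $\mathbb Et\ge\Pi(z)$. Since $\beta\ge1/2$,
$$\mathrm{CVaR}_\beta(t)-\mathbb Et\ge\mathrm{CVaR}_{1/2}(t)-\mathbb Et=\mathbb E|t-\tilde t| .$$
It follows from (2) that
$$|\tilde t-\Pi(z)|\le M/\bar\lambda,\qquad \mathbb E|t-\tilde t|+c\,\mathbb ET\le M/\bar\lambda,\qquad c\,\mathbb ET\le M . \tag{EC.4}$$

Modify the strategy so that it also withdraws if the contract requests more than $B/c$ labels or quotes more than $\tilde t+B$. The modified interaction uses a bounded number of labels, and no more than the original. Let $f=B$ if it ends without coverage, and $f=(t-\tilde t)^+$ otherwise. Then $f\in[0,B]$. In terms of the original $t$ and $T$, Markov's inequality gives
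$$\mathbb E_Pf\le\mathbb E(t-\tilde t)^++B\,\mathbb P(T>B/c)\le M/\bar\lambda .$$

Let a provider with any realization of the system $P'$ of Lemma EC.3 play the modified strategy. If it is covered, the insurer earns
$$t-\Pi(z)-G(\tilde H)\le f+M/\bar\lambda-G(\tilde H).$$
If it is not covered, the insurer earns $B=f$. In both cases the profit is at most $M/\bar\lambda+2f-\min\{G(\tilde H),B\}$.

Solvency holds for each realization of $P'$. Averaging and applying Lemma EC.3,
$$\mathbb E\min\{G(\tilde H),B\}\le M/\bar\lambda+2\big(2M/\bar\lambda+230M\big)\le465M/\bar\lambda .$$

Submodularity gives $G(H)\le G(\tilde H)+G(H-\tilde H)$, and $H-\tilde H$ has the same law as $\tilde H$. Hence
$$\mathbb E\min\{G(H),B\}\le930M/\bar\lambda .$$
By Lemma EC.2(4), the left side is at least $\Delta/2$. Thus $M\ge\bar\lambda\Delta/1860$. ∎

### EC.2.5. Proof of Theorem 2

In both cases there are numbers $\omega_j\ge0$ such that every vertex of $\mathcal Q^*$ has $j$th coordinate in $\{0,\omega_j\}$. In part 1, take $\omega_j=q_j$. In part 2, take $\omega_j=1/m$, since $\mathcal Q^*$ is a face of $\{q\in[0,1/m]^J:\sum_jq_j=1\}$. We show that $M^*(P)=(1+o(1))N\sqrt\theta\,V$, where
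$$V=\max_{q\in\mathcal Q^*}\sum_j\sqrt{2\omega_jq_jv_j}>0 .$$

**Upper bound.** Since $W$ is polyhedral, there is $\gamma>0$ such that $W(z+d)=W(z)+\max_{q\in\mathcal Q^*}q\cdot d$ for all $d\in[0,\gamma]^J$. Fix $y\in(0,\infty)^J$. Splitting an arbitrary $d\ge0$ at $\gamma$ and using subadditivity gives
$$W(z+d)\le W(z)+\sqrt\theta\max_{q\in\mathcal Q^*}q\cdot y+\sum_j\omega_j(d_j-\sqrt\theta y_j)^++W(\mathbf 1)\sum_j(d_j-\gamma)^+ .$$
Multiplied by $N$, this is a certificate. By (4), its markup is at most
$$N\sqrt\theta\max_{q\in\mathcal Q^*}\sum_j\Big(q_jy_j+\frac{\omega_jv_j}{2y_j}\Big)+O(N\theta).$$
The sum is continuous, convex in $y$ and affine in $q$, and $\mathcal Q^*$ is compact and convex. By the minimax theorem (Sion 1958), the infimum over $y$ commutes with the maximum over $q$. The resulting value is $V$.

**Lower bound.** It suffices to consider solvent contracts and strategies with $M=O(N\sqrt\theta)$. The premium is a constant $t_0=\Pi(z)+t_1$, with $t_1\ge0$ by solvency, and $M=t_1+c\,\mathbb ET$.

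Let $h\ge0$ be of order $\sqrt\theta$. Tilt each $P_j$ by the density $1+h_j(x-z_j)/v_j$, which is positive for small $\theta$. The tilted system $P'$ has mean vector $z+h$, and a Taylor expansion gives
$$\mathrm{KL}(P_j\|P_j')=(1+o(1))\,h_j^2/(2v_j).$$

Let a provider with system $P'$ play the same strategy, accepting only the quote $t_0$. Its probability $p$ of coverage is at least the $P$-expectation of the likelihood ratio of the labels drawn. By Jensen's inequality and Wald's identity,
$$p\ge e^{-K},\qquad K=\sum_j\mathrm{KL}(P_j\|P'_j)\,\mathbb E_PT_j .$$
Here $K=O(\theta M/c)=O(N\sqrt\theta/B)\to0$. Solvency requires $p(t_1-G(h))+(1-p)B\ge0$. Therefore
$$G(h)\le t_1+B(e^K-1)\le t_1+(1+o(1))\,B\sum_j\frac{h_j^2}{2v_j}\,\mathbb E_PT_j . \tag{EC.5}$$

Let $q$ attain $V$, and let $Q$ be a random vertex of $\mathcal Q^*$ with mean $q$. Set $h_j=\sqrt{2\theta v_j\omega_j/q_j}$ if $Q_j>0$, and $h_j=0$ otherwise. If $q_j=0$, then $Q_j=0$ almost surely. If $q_j>0$, then $\mathbb P(Q_j>0)=q_j/\omega_j$. In both cases $\mathbb E[h_j^2/(2v_j)]\le\theta$.

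Since $Q\in\mathcal Q^*$, we have $G(h)\ge N\,Q\cdot h$, and so $\mathbb EG(h)\ge N\sqrt\theta\,V$. Averaging (EC.5) over the finitely many values of $Q$ gives
$$N\sqrt\theta\,V\le t_1+(1+o(1))\,c\,\mathbb ET\le(1+o(1))M. \qquad ∎$$

### EC.2.6. Proof of Proposition 2

*Part 1.* Let $P'$ be Bernoulli with mean $p/(1-\beta)$ in $(1-\beta)J$ scenarios and mean zero in the others. Pooled labels have the same law under $P$ and $P'$. A strategy that obtains coverage for $P$ therefore obtains it for $P'$, with the same law of the premium. Solvency at $P'$ gives
$$\mathbb Et\ge\Pi(z')=\Pi(z)+Nrp\beta/(1-\beta).$$

*Part 2.* Let $M$ be any finite number strictly larger than the supremum of the markups. In a silent contract, a provider that obtains coverage with probability one takes no action before accepting the quote. The law of the quote is thus determined by the system. By (EC.4), $\mathbb E|t-\Pi(z)|\le2M/\bar\lambda$ for each system in the class.

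Let $P$ have all means equal to $1/4$. Let $I$ consist of the $(1-\beta)J$ scenarios with the smallest $\mathbb E_PT_j$, so that $\sum_{j\in I}\mathbb E_PT_j\le(1-\beta)M/c$. Obtain $P'$ by raising the means on $I$ by
$$\delta=\min\Big\{\frac14,\ \sqrt{\frac{c}{12(1-\beta)M}}\Big\}.$$
Then $\Pi(z')-\Pi(z)\ge Nr\delta$, and $\mathrm{KL}(P_j\|P'_j)\le16\delta^2/3$ for $j\in I$.

The divergence between the two probabilities of any event determined by the audit is at most $\sum_j\mathbb E_PT_j\,\mathrm{KL}(P_j\|P_j')$ (Kaufmann et al. 2016, Lemma 1). This sum is at most $4/9$. By Pinsker's inequality, the two probabilities differ by less than $1/2$.

Suppose that $Nr\delta\ge16M/\bar\lambda$. By Markov's inequality, the event that $t$ exceeds the midpoint of $\Pi(z)$ and $\Pi(z')$ has probability at most $1/4$ under $P$ and at least $3/4$ under $P'$. This is a contradiction, so $M>\bar\lambda Nr\delta/16$. Substituting the two possible values of $\delta$ and using $16^2\cdot12<15^3$ proves the bound. ∎

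### EC.2.7. Proof of Corollary 2

Under any strategy, a provider with system $\hat P$ pays $t$ if covered and at least $B+\Pi(\hat z)$ otherwise. By solvency, this amount has expectation at least $\Pi(\hat z)$. Label bills and risk charges are nonnegative, so its total cost is at least $C(\hat P)+\Pi(\hat z)$. The alternative costs $C(P^\circ)+\Pi(z^\circ)+M^\circ$, and the provider weakly prefers its own choice. ∎
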